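# Complexity exponents for optimal control of delay-differential inclusions with multivalued initial conditions in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the time needed to compute, to accuracy $\varepsilon$, the global optimal value of a Bolza problem for a nonconvex differential inclusion with $k$ delays. The data are bounded and Lipschitzian, the state space has fixed finite dimension, and endpoint constraints are met within $\varepsilon$. We construct discrete approximations solvable in time $\exp(\varepsilon^{-\alpha+o(1)})$. For a prescribed initial function, $\alpha=k/(k+2)$, uniformly in the delays. For multivalued initial conditions, $\alpha=\max\{k/3,k-2\}$; if $k\ge2$, the delays are here assumed rational, and the time is multiplied by a power of their common denominator. Under the exponential time hypothesis, the first exponent is optimal already for scalar systems, and the second is the least one valid in all dimensions. For fixed algebraic delays of rational rank $r\ge2$, not exceeding a quarter of the horizon, and a prescribed initial function, the optimal exponent under the same hypothesis is $(r-1)/(r+1)$.

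**Keywords:** optimal control, delay-differential inclusions, multivalued initial conditions, discrete approximations, hidden convexity, dynamic programming, computational complexity.

## 1. Introduction, problem formulation, and discussions

This paper concerns the cost of solving optimal control problems with delays to global optimality. Let $X=\mathbb R^n$, let $0<\Delta_1<\dots<\Delta_k\le2$, and write
$$x[t]:=\big(x(t),x(t-\Delta_1),\dots,x(t-\Delta_k)\big).$$
An *arc* is a mapping $x\colon[-\Delta_k,1]\to X$ that is measurable on the *tail interval* $[-\Delta_k,0)$, is absolutely continuous on $[0,1]$, and satisfies
$$\dot x(t)\in F(x[t],t)\quad\text{a.e. }t\in[0,1],\tag{1.1}$$
$$x(t)\in C(t)\quad\text{a.e. }t\in[-\Delta_k,0).\tag{1.2}$$
The *generalized Bolza problem* $(P)$ is to minimize
$$J[x]:=\varphi(x(0),x(1))+\int_0^1f(x[t],\dot x(t),t)\,dt\tag{1.3}$$
over the arcs with $(x(0),x(1))\in\Omega$.

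For one delay, this problem was studied by Mordukhovich and L. Wang (2003) in finite dimensions and by Mordukhovich, D. Wang and L. Wang (2008) in Banach spaces. They replace $(P)$ by finite-difference problems, prove strong convergence of the discrete minimizers under relaxation stability and further assumptions, and pass to the limit in optimality conditions. Their discrete problems are built around a given optimal arc. We ask what the method of discrete approximations can achieve when that arc is unknown: which discretization is cheapest to solve, and can any other method do better?

Two classical procedures apply to one delay $\Delta$. Dynamic programming over histories takes time roughly $\exp(\Delta/\varepsilon)$. Dynamic programming after the reduction to an undelayed system (Guinn, 1976) takes time $\varepsilon^{-O(1/\Delta)}$. The better of the two still needs roughly $\exp(\varepsilon^{-1/2})$ in the worst case. With several delays, the initial function becomes a control whose values at different times are coupled. Relaxation of such controls was studied by Rosenblueth and Vinter (1991) and by Rosenblueth, Warga and Zhu (1997), and optimality conditions by Boccia and Vinter (2017).

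On the complexity side, Chow and Tsitsiklis (1989) found tight polynomial bounds for undelayed stochastic control in fixed dimension. Papadimitriou and Tsitsiklis (1986) proved intractability in terms of $1/\varepsilon$ for decentralized decision problems. Toker and Özbay (1996) proved NP-hardness of robust stability for delay systems of growing size. We know of no earlier matching upper and lower bounds for $(P)$.

We obtain algorithms with running time $\exp(\varepsilon^{-\alpha+o(1)})$ for the exponents in the following table. They need neither convexity nor relaxation stability, but they meet the endpoint constraints only within $\varepsilon$. The last column assumes the exponential time hypothesis (ETH). The *rational rank* is the dimension of the span of the delays over $\mathbb Q$.

| Initial condition | Delays | Exponent $\alpha$ | Optimality under ETH |
|---|---|---|---|
| multivalued | one, part of the input | $1/3$ | already for $n=1$ |
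| single-valued | $k$, part of the input | $k/(k+2)$ | already for $n=1$ |
| single-valued | fixed, of rational rank $r\ge2$ | $(r-1)/(r+1)$ | for $n=1$ and all such algebraic delays in $(0,1/4]$ |
| multivalued | two, rational, part of the input | $2/3$ | among exponents valid for all $n$ |
| multivalued | $k\ge3$, rational, part of the input | $k-2$ | among exponents valid for all $n$ |

In the last two rows the time is multiplied by a power of the common denominator of the delays.

Thus the exponent stays below $1$ when the initial function is prescribed, and grows without bound in $k$ when it may be chosen. Also, unless $\mathrm P=\mathrm{NP}$, two fixed incommensurate delays can make even scalar problems unsolvable in time polynomial in $1/\varepsilon$. We claim no upper bounds for infinite-dimensional $X$. In the last two rows we do not determine the exponent for each separate $n$.

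The argument has three parts.

**(a)** We perturb the delays slightly in the mean, by freezing delayed arguments on selected intervals of many different lengths. This keeps the accuracy of the Euler scheme up to logarithms and reduces the number of variables that dynamic programming must remember. The recursion follows nested dissection (George, 1973; Lipton and Tarjan, 1980). The gain comes from changing the resolution at each level.

**(b)** We treat coupled tails by hidden convexity. For $k\ge3$ we combine duality with a decomposition in the spirit of Baker (1994). For $k=2$ we replace the tail by about $\varepsilon^{-2/3}$ weighted paths, using repeated halving as in discrepancy theory (Matoušek, Welzl and Wernisch, 1993).

**(c)** We encode Boolean formulas in Lipschitzian integrands. That a delay acts as an extra space dimension was observed by Arecchi et al. (1992). Our use of grids and of satisfiability with a gap follows Marx (2007) and Marx and Sidiropoulos (2014).

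Section 2 gives the assumptions and the error estimates for discrete approximations. Section 3 collects the combinatorial tools. Sections 4 and 5 contain the algorithms, and Sections 6 and 7 the lower bounds.

Unless stated otherwise, finite-dimensional spaces carry the maximum norm, with closed unit ball $\mathbb B$. Logarithms are to base $2$, and $0<\varepsilon\le1/2$. The letter $c$ denotes positive constants that may change from line to line. They depend only on fixed parameters, such as $n$, $k$, the bound $L$ below, and the delays when these are fixed. "Time $\mathcal E_\alpha(\varepsilon)$" means time at most $\exp\big(c\,\varepsilon^{-\alpha}\log^c(1/\varepsilon)\big)$.

## 2. Discrete approximations of the generalized Bolza problem

We fix $n$, $k$, and $L\ge1$ and impose the following *standing assumptions*.

**(H1)** The mappings $F\colon X^{k+1}\times[0,1]\rightrightarrows X$ and $C\colon[-2,0]\rightrightarrows X$ have nonempty compact values in $L\mathbb B$ and are $L$-Lipschitzian in the Hausdorff metric.

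**(H2)** The functions $f$ and $\varphi$ are $L$-Lipschitzian in all their variables, $|f|\le L$, and $|\varphi(0,0)|\le L$. The set $\Omega\subset L\mathbb B$ is nonempty and compact.

**(H3)** The data are available through subroutines. Given rational arguments and an integer $s$ in unary notation, they return the values of $f$, $\varphi$, and $\Delta_i$ within $1/s$. For a value of $F$ or $C$, and for $\Omega$, they return a *$(1/s)$-net*, meaning a finite set within Hausdorff distance $1/s$. All returned coordinates are multiples of $1/s$.

Algorithms are deterministic Turing machines with access to these subroutines. Let $(P_\varepsilon)$ be the problem $(P)$ with $\Omega$ replaced by $\Omega+\varepsilon\mathbb B$. An *$\varepsilon$-value* of $(P)$ is a number $V\in\mathbb Q\cup\{\infty\}$ such that
$$\inf(P_\varepsilon)-\varepsilon\le V\le\inf(P)+\varepsilon.\tag{2.1}$$
If the right endpoint is unconstrained, the Filippov estimate in the proof below gives $\inf(P_\varepsilon)\ge\inf(P)-c\varepsilon$. In that case $|V-\inf(P)|\le c\varepsilon$.

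For the upper bounds we may assume $f=0$. Indeed, add a state coordinate with zero tail, zero initial value, and derivative $f$, and add its increment over $[0,1]$ to $\varphi$. This changes only $n$ and $L$. We also put $C(t):=C(0)$ for $t>0$.

Take a small rational step $h$, and let $N:=\lfloor1/h\rfloor$, $t_j:=jh$, and $I_j:=[t_j,t_{j+1})$. Choose integers $1\le d_1\le\dots\le d_k$ with $|d_ih-\Delta_i|\le ch$. At step $j<N$, the $i$th delayed argument is a *tail slot* if $j<d_i$ and a *state slot* otherwise.

For each state slot choose a node $\sigma_i(j)\in\{0,\dots,N\}$. The Euler scheme takes $\sigma_i(j)=j-d_i$. We measure the departure from it by
$$\vartheta:=h^2\sum_{i=1}^k\ \sum_{d_i\le j<N}|\sigma_i(j)-(j-d_i)|.$$

Given $\mathbf x=(x_0,\dots,x_N)$, let $W(\mathbf x)$ consist of the vectors $w=\big(\int_{I_j}v\,dt\big)_{j<N}$ for which $v$ is measurable and
$$v(t)\in F(x_j,y_1,\dots,y_k,t_j)\quad\text{a.e. on }I_j.\tag{2.2}$$
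Here $y_i=x_{\sigma_i(j)}$ in state slots and $y_i=\xi(t-\Delta_i)$ in tail slots, where $\xi$ is one measurable selection of $C$ shared by all the slots. Define
$$E(\mathbf x):=\inf_{w\in W(\mathbf x)}\sum_{j<N}\|x_{j+1}-x_j-w_j\|,\qquad\Lambda:=h^2\mathbb Z^n\cap(2L+3)\mathbb B.$$
Distances between vectors $w$ are always taken in the norm $\sum_j\|w_j\|$.

THEOREM 1 **(accuracy of discrete approximations).** *Under* (H1) *the following hold.*

(i) *For every arc with $\|x(0)\|\le L$ there is $\mathbf x\in\Lambda^{N+1}$ with $\|x_j-x(t_j)\|\le h^2$ for all $j$ and $E(\mathbf x)\le c_0(h+\vartheta)$, where $c_0$ is a constant.*

(ii) *If $w\in W(\mathbf x)$ and*
$$\max_{l\le N}\Big\|x_l-x_0-\sum_{j<l}w_j\Big\|\le\rho,\tag{2.3}$$
*then there is an arc with $\|x(t_j)-x_j\|\le c(\rho+h+\vartheta)$ for all $j$.*

*Proof.* (i) Round $x(t_j)$ to $\Lambda$, and let $\xi$ extend the tail of $x$. Let $v(t)$ be a measurable nearest point to $\dot x(t)$ in the set (2.2). Outside a set of times of measure $ch$, slot $i$ is a tail slot exactly when $t<\Delta_i$. At those times,
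$$\|v(t)-\dot x(t)\|\le ch\Big(1+\sum_{i:\,d_i\le j}|\sigma_i(j)-(j-d_i)|\Big),\qquad t\in I_j.$$
At the other times the difference is at most $2L$. Integrate, and add the total rounding error $2Nh^2$.

(ii) Let $\xi$ and $v$ generate $w$, and put $v=0$ on $[t_N,1]$. Define $z=\xi$ on the tail interval and $z(t)=x_0+\int_0^tv$ on $[0,1]$. Then $z$ is $L$-Lipschitzian on $[0,1]$ and $\|z(t_j)-x_j\|\le\rho$. The comparison made in (i) gives
$$e:=\int_0^1\operatorname{dist}\big(\dot z(t);F(z[t],t)\big)\,dt\le c(\rho+h+\vartheta).$$

We use the iteration of Filippov (1967). Start from $z^0=z$, keep the tail and the initial point, and let $\dot z^{m+1}(t)$ be a measurable nearest point to $\dot z^m(t)$ in $F(z^m[t],t)$. Then
$$\|\dot z^{m+2}(t)-\dot z^{m+1}(t)\|\le L\int_0^t\|\dot z^{m+1}-\dot z^m\|\,ds.$$
Hence the iterates converge to an arc $x$ with $\int_0^1\|\dot x-\dot z\|\,dt\le e\exp(L)$. ■

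Suppose that $\vartheta\le ch\log^2N$. By a *test* we mean a procedure that receives a pair of points of $\Lambda$ and has two properties.

**(T1)** It accepts if they are the ends of some $\mathbf x\in\Lambda^{N+1}$ with $E(\mathbf x)\le c_0(h+\vartheta)$.

**(T2)** If it accepts, they are the ends of some $\mathbf x$ that satisfies (2.3) with some $w\in W(\mathbf x)$ and $\rho\le ch\log^2N$.

For example, computing the minimum of $E$ with given ends, up to an error $ch$, provides a test.

A test yields an $\varepsilon$-value as follows. Run it on the at most $N^c$ pairs lying within $ch$ of an $h$-net of $\Omega$. Return the least value of $\varphi$, computed within $h$, at an accepted pair, or $\infty$ if there is none. For a suitable $h$ of order $\varepsilon/\log^2(1/\varepsilon)$, parts (i) and (ii) of Theorem 1 give the upper and the lower inequality in (2.1), respectively. It therefore remains to construct fast tests.

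## 3. Tools of combinatorial optimization

Consider a sum of terms, each depending on a set of variables called its *scope*. A *tree decomposition* is a tree with a set of variables, called a *bag*, at each vertex. Every scope must lie in a bag, and the bags containing any given variable must form a subtree. We call the largest size of a bag the *width*.

If each variable takes at most $N^c$ values and the width is $\omega$, nonserial dynamic programming minimizes the sum with $N^{c\omega}$ operations and evaluations per bag and per term (Bertelè and Brioschi, 1972). For a graph, the scopes are its vertices and edges. Every set of pairwise adjacent vertices then lies in a bag.

A graph has *growth $D$* if each ball of radius $m\ge1$ has at most $cm^D$ vertices. This property bounds the degrees and passes to subgraphs. The next lemma is an instance of the ball-growing argument of Awerbuch (1985).

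LEMMA 1 **(bisection).** *Let a graph of growth $D>1$ have $s\ge2$ vertices. In polynomial time one can split its vertices into two parts, each of size at most $3s/4$, with at most $cs^{1-1/D}\log s$ edges between them. One can also find a tree decomposition of width at most $cs^{1-1/D}\log s$.*

*Proof.* We may assume that $s$ is large. Choose an integer $m_0\ge s^{1/D}/c$ such that balls of radius $m_0$ have at most $s/4$ vertices. Around any vertex there is a radius $m<m_0$ with
$$|B_{m+1}|\le s^{1/m_0}|B_m|\le(1+cs^{-1/D}\log s)|B_m|.$$
Removing $B_m$ cuts at most $cs^{-1/D}|B_m|\log s$ edges. Repeat in the remaining graph until between $s/4$ and $s/2$ vertices have been removed. This gives the splitting.

Now split recursively down to single vertices. Let the bag of a part contain the ends of the edges cut in that part and in its ancestors, and add to each leaf its own vertex. The sizes of the cuts along a branch are bounded by a geometric series. ■

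We quote two further results. The first is the partial coloring lemma of Lovett and Meka (2015), with zero starting point and with its tolerance sent to zero by compactness.

LEMMA 2 **(partial coloring).** *Let finitely many vectors $a_l\in\mathbb R^s$ and numbers $\gamma_l\ge0$ satisfy $\sum_l\exp(-\gamma_l^2/16)\le s/16$. Then there is $\chi\in[-1,1]^s$ with at least $s/2$ coordinates equal to $\pm1$ and with $|\langle a_l,\chi\rangle|\le\gamma_l\|a_l\|_2$ for all $l$.*

ETH states that, for some $\gamma>0$, satisfiability of 3-CNF formulas in $s$ variables cannot be decided in time $O(2^{\gamma s})$. The next statement combines the sparsification lemma of Impagliazzo, Paturi and Zane (2001), the nearly linear PCP theorem of Dinur (2007), and the degree reduction of Papadimitriou and Yannakakis (1991); see also Marx (2007).

LEMMA 3 **(satisfiability with a gap).** *There are absolute constants $\gamma_0>0$ and $d$ with the following property. Consider formulas with $M$ clauses of three literals, in which each variable occurs in at least one and at most $d$ clauses. Call a formula* far *if every assignment violates at least $\gamma_0M$ clauses. Distinguishing satisfiable formulas from far ones is NP-hard. Under ETH it cannot be done in time $\exp(cM^{1-\gamma})$ for any $\gamma>0$.*

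## 4. Algorithms for one delay and for prescribed initial functions

In this section the tail does not couple different steps. The whole gain comes from the choice of the nodes $\sigma_i(j)$.

THEOREM 2 **(upper bounds for uncoupled tails).** *Assume* (H1)–(H3)*, and let $k=1$ or let $C$ be single-valued.*

(i) *An $\varepsilon$-value can be computed in time $\mathcal E_{k/(k+2)}(\varepsilon)$, uniformly in the delays.*

(ii) *For fixed delays of rational rank $r$, it can be computed in time $\mathcal E_{(r-1)/(r+1)}(\varepsilon)$ if $r\ge2$, and in time $\varepsilon^{-c}$ if $r=1$.*

*Proof.* Let $V_j$ be the convex hull of the union of $h$-nets of the sets $F(x_j,y_1,\dots,y_k,t_j)$. Here state slots are filled as in (2.2), and each tail slot ranges over an $h$-net of $C$ at a point within $h$ of $t_j-\Delta_i$.

Under our assumptions $W(\mathbf x)$ is within Hausdorff distance $ch$ of $\prod_jhV_j$. One inclusion follows by averaging (2.2). The other follows by subdividing $I_j$ in the proportions of a convex combination. It thus suffices to minimize
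$$\sum_{j<N}\operatorname{dist}(x_{j+1}-x_j;hV_j).\tag{4.1}$$
Each term is the value of a linear program of size $N^c$. Its scope consists of the nodes $j$, $j+1$, and $\sigma_i(j)$.

If $r=1$, write $\Delta_i=m_i\Delta$ with integers $m_i$. Take $d_i=m_ia$, where $|ah-\Delta|\le ch$, and use the Euler scheme. The sets of nodes congruent to $0$, $u$, or $u+1$ modulo $a$, for $0\le u<a$, form a path of bags of bounded size. This gives the polynomial bound. In the remaining cases put $D=k+1$ for (i) and $D=r$ for (ii).

*Step 1: growth at every resolution.* Enlarge the node set to $\{0,\dots,N'-1\}$, where $N'\in(N,2N]$ is a power of two. For a power of two $\ell\le N'$, divide it into *cells* of $\ell$ consecutive nodes. Join two cells if they contain nodes that differ by $1$ or by some $d_i$. We claim that this graph $G_\ell$ has growth $D$, uniformly in $\ell$ and $h$.

An edge changes the index of a cell by $0$ or $\pm\lfloor d_i/\ell\rfloor$, up to an error of at most one. This gives growth $k+1$.

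For fixed delays, a cell reached in $m$ moves is displaced in time by $g+O(m\ell h)$, where $g=\sum_i\nu_i\Delta_i$ with integers $|\nu_i|\le m$. If $m\ell h\ge1$, the whole graph has at most $2m$ vertices. Otherwise $|g|\le c$. In a basis of the additive group generated by the delays, $g$ has $r$ integer coordinates of size $O(m)$, and the first $r-1$ of them leave boundedly many choices for the last. So there are at most $cm^{r-1}$ values of $g$, each accounting for at most $cm$ cells. This gives growth $r$.

*Step 2: choice of the nodes.* We split the node set recursively. For a part $A$ with $|A|\ge2$, let $\ell(A)$ be the largest power of two not exceeding $|A|^{1/(D+1)}$. Since $\ell(A)$ does not increase along a branch, $A$ is a union of cells of length $\ell(A)$, and there are at least two of them. Split these cells by Lemma 1. Let $S(A)$ consist of the first nodes of the cells incident to cut edges. Then
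$$|S(A)|\le c\big(|A|/\ell(A)\big)^{1-1/D}\log N\le c|A|^{(D-1)/(D+1)}\log N.\tag{4.2}$$

The nodes $j$ and $j-d_i$ are separated at the splitting of exactly one part $A$. Let $\sigma_i(j)$ be the first node of the cell of length $\ell(A)$ that contains $j-d_i$. Thus $\sigma_i(j)\in S(A)$.

At most $k\ell(A)|S(A)|$ slots are treated at $A$, and each is moved by less than $\ell(A)$. By (4.2), their total displacement is at most
$$k\,\ell(A)^2|S(A)|\le c|A|\log N.$$
There are at most $c\log N$ levels, and the parts on each level are disjoint. Hence $\vartheta\le ch\log^2N$.

*Step 3: the decomposition.* Let the bag of a part be the union of the sets $S(A)$ over all parts $A$ containing it, and add $j$ to the bag of the leaf $\{j\}$. Since $S(A)\subset A$, the bags containing a given node form a subtree.

The bag of $\{j\}$ contains every $\sigma_i(j)$. It also contains $j+1$, which is the first node of its cell at the splitting that separates it from $j$. So this is a tree decomposition for (4.1). By (4.2), its width is at most $cN^{(D-1)/(D+1)}\log N$. Dynamic programming gives a test with the stated running time. ■

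## 5. Algorithms for multivalued initial conditions with several delays

Now the same tail value can be read at several times. Its oscillations on scales shorter than $h$ can no longer be averaged separately in each step.

THEOREM 3 **(upper bounds for coupled tails).** *Assume* (H1)–(H3)*. Let $k\ge2$, and let the delays be given as rational numbers with common denominator $Q$. Then an $\varepsilon$-value can be computed in time $Q^c\mathcal E_{2/3}(\varepsilon)$ if $k=2$, and in time $Q^c\mathcal E_{k-2}(\varepsilon)$ if $k\ge3$.*

*Proof.* We use the Euler nodes, so $\vartheta=0$. Choose $\eta>0$ such that $h/\eta$ and all $p_i:=(\Delta_k-\Delta_i)/\eta$ are integers. Note that $p_k=0$. For integers $u\ge0$ put $j(u):=\lfloor u\eta/h\rfloor$.

Given $\mathbf x$, a *configuration* $\omega$ consists of

- *labels* $b_u$ in $h$-nets of $C(u\eta-\Delta_k)$, for $0\le u<Nh/\eta+p_1$;
- velocities $v_u$ in $h$-nets of the sets (2.2) with $j=j(u)<N$, where a tail slot is filled with $y_i=b_{u+p_i}$.

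Put $w_j(\omega):=\eta\sum_{j(u)=j}v_u$, and let $\widehat W(\mathbf x)$ be the convex hull of the vectors $w(\omega)$.

The sets $W(\mathbf x)$ and $\widehat W(\mathbf x)$ are within Hausdorff distance $ch$. Indeed, if $\xi$ and $v$ satisfy (2.2), then for almost every phase $\theta\in[0,\eta)$ the values $\xi(u\eta+\theta-\Delta_k)$ and $v(u\eta+\theta)$ are within $ch$ of a configuration. Averaging over $\theta$ gives one inclusion. Conversely, divide $[0,\eta)$ in the proportions of a convex combination, use one configuration on each piece, and move the labels and velocities to nearest admissible points.

We may therefore replace $E$ by the function $\widehat E$ defined with $\widehat W$.

**Three or more delays.** Take $h=1/N$ and $\eta=1/(QN)$. By convexity,
$$\widehat E(\mathbf x)=\max_\pi\Big[\sum_j\langle\pi_j,x_{j+1}-x_j\rangle-\max_\omega\sum_j\langle\pi_j,w_j(\omega)\rangle\Big],$$
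where each $\pi_j$ ranges over the dual unit ball. Restricting each $\pi_j$ to an $h^2$-net causes an error of at most $ch$. We enumerate the resulting $N^{cN}$ pairs $(\mathbf x,\pi)$.

It remains to compute the inner maximum within $ch$. After maximization over the velocities, it is the maximum of a sum of terms of size at most $c\eta$. The term with index $u$ depends only on $b_{u+p_1},\dots,b_{u+p_k}$.

Consider the graph on $\mathbb Z$ whose edges have lengths $p_1,\dots,p_{k-1}$. A sphere of radius $m\ge1$ lies in the image of an $\ell^1$-sphere of $\mathbb Z^{k-1}$, and so has at most $cm^{k-2}$ points. Let $A$ be the set of label indices not yet treated, and take balls $B_m$ around one of its points. Their sizes grow polynomially, so for some $m\le cN\log N$ we have
$$|A\cap B_{m+1}|\le(1+1/N)\,|A\cap B_m|.$$
Make $A\cap B_m$ a *cluster*, discard the rest of $A\cap B_{m+1}$, and repeat.

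At most $c/(N\eta)$ indices are discarded. Dropping the terms that involve them changes the sum by at most $ch$. Different clusters are not adjacent, so each remaining scope lies in one cluster, and within three consecutive spheres. The triples of consecutive spheres give each cluster a path of bags of size at most $c(N\log N)^{k-2}$. Since $k-2\ge1$, the total time is $Q^c\mathcal E_{k-2}(\varepsilon)$.

**Two delays.** Put $\delta:=\Delta_2-\Delta_1$. Decreasing $h$ by a factor of at most two, make $\delta/h$ or $h/\delta$ an integer. Take
$$\eta:=\min\{h,\delta\},\qquad p:=p_1=\delta/\eta,\qquad d_1=a:=\lceil\Delta_1/h\rceil,\qquad d_2:=a+p.$$
Either $\eta=h$ or $p=1$, so $u\equiv j(u)\pmod p$.

For $0\le g<p$, the steps $j<\min\{a+p,N\}$ with $j\equiv g\pmod p$ form the *chain* $g$. Different chains read different labels, and the other steps read none. The part of a configuration belonging to a chain is a *path* in a layered network. The vertices of this network are labels, and its edges from layer $u$ to layer $u+p$ carry the velocities $v_u$. Convex combinations of paths are unit flows.

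Hence $\widehat E$ is a sum of one term for each chain and one term for each other step. Every term is computed by linear programming in time $(QN)^c$. Step $j$ involves the nonnegative nodes among
$$j,\quad j+1,\quad j-a,\quad j-a-p,$$
and the scope of a chain is the union of these sets over its steps. The scopes do not change if $a>N$ is replaced by $N$, so we assume $a\le N$. In each of three cases we obtain a test by dynamic programming with width at most $cN^{2/3}\log N$.

*Case 1: $p\ge a$ or $a\le N^{2/3}$.* Join two nodes if they share a scope. If $p\ge a$, every chain has at most two steps. Adjacent nodes then differ by bounded integer combinations of $1$, $a$, and $p$. The graph has growth $3$, and Lemma 1 applies. If $p<a\le N^{2/3}$, put the nodes $0,\dots,a+p$ into every bag and apply Lemma 1 to the remaining graph, which again has growth $3$.

*Case 2: $a>N^{2/3}$ and $N^{1/3}\le p<a$.* Reduce the nodes modulo $a$. Each residue represents at most $2N/a$ nodes. Give the residues $0,\dots,a-1$ the graph metric generated by the moves $\pm1$ and $\pm p$ modulo $a$.

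Put $R:=\lceil a/p\rceil$. The *column* $K_g$ consists of the residues congruent to $g$ modulo $p$. Let $K_g^+$ be its neighborhood of radius two. Then $|K_g^+|\le cR$, and every scope reduces to a subset of some $K_g^+$.

Group the columns into *blocks* of $R$ consecutive ones, the last block possibly being shorter. Let $U_s$ be the union of the sets $K_g^+$ over block $s$. Call a residue $u$ *inner* if $2p\le u<a-2p$ and its column is not among the first two or the last two of its block. Call it *outer* otherwise. An inner residue belongs to $K_g^+$ for exactly five consecutive values of $g$, all in its own block.

Each $U_s$ has at most $cR$ outer residues. Indeed, each of its sets $K_g^+$ has boundedly many residues outside $[2p,a-2p)$, and its other outer residues lie in at most eight columns.

Join two blocks if their sets $U_s$ meet. One move changes the column index, modulo $p$, by an element of $\{-1,0,1\}+\{-a,0,a\}$. The blocks within distance $m$ of a given one therefore meet a union of at most $cm$ cyclic intervals of column indices, each of length at most $cmR$. Thus the graph of blocks has growth $2$. It has at most $p/R+1$ vertices.

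Take its tree decomposition from Lemma 1 and replace each block $s$ by the outer residues of $U_s$. The blocks sharing a residue are pairwise adjacent, so the bags containing that residue still form a subtree. Next, for each $s$, attach a path of bags to one bag that contained $s$. These new bags consist of the outer residues of $U_s$ together with $K_g^+$, as $g$ runs through the block.

Returning from residues to nodes, we obtain a tree decomposition for $\widehat E$ of width at most
$$c\,\frac Na\,R\sqrt{p/R+1}\,\log N\le c\Big(\frac N{\sqrt a}+\frac Np\Big)\log N\le cN^{2/3}\log N.$$

*Case 3: $a>N^{2/3}$ and $p<N^{1/3}$.* Here a chain may be too long to fit into a bag. We first show that few paths suffice.

The chain components of a vector $w\in\widehat W(\mathbf x)$ are given by weights $\lambda_\omega\ge0$ on the paths of the $p$ chains, with total weight one on each chain. For a path $\omega$, put $w_j(\omega)=0$ outside its chain and let $G_l(\omega):=\sum_{j<l}w_j(\omega)$. Call the multiples of $\lceil N^{1/3}\rceil$ *checkpoints*. If $l'$ is the last checkpoint not exceeding $l$, then
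$$\|G_l(\omega)-G_{l'}(\omega)\|\le chN^{1/3}/p.\tag{5.1}$$

Let $K$ be a sufficiently large constant multiple of $N^{2/3}$, and suppose that $S>K$ paths have positive weight. At least $S/2$ of them have weight at most $2p/S$. We replace these small weights by $\lambda_\omega(1+\chi_\omega)$, where $\chi$ comes from Lemma 2 with two kinds of constraints:

- threshold zero for the total weight of each chain and for each coordinate of $\sum\lambda_\omega G_l(\omega)$ at a checkpoint;
- threshold $c\sqrt{\log N}$ for each coordinate of $\sum\lambda_\omega(G_l(\omega)-G_{l'}(\omega))$, for all $l\le N$.

There are at most $cN^{2/3}$ constraints of the first kind, so the hypothesis of Lemma 2 holds. Replacing $\chi$ by $-\chi$ if necessary, we make at least $S/8$ weights vanish. By (5.1), every partial sum of $w$ changes by at most
$$c\sqrt{\log N}\cdot\sqrt S\cdot\frac pS\cdot\frac{hN^{1/3}}p=chN^{1/3}\sqrt{\frac{\log N}S}.$$

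Repeat until at most $K$ paths remain. The errors are bounded by a geometric series with sum at most $ch\sqrt{\log N}$. Finally, round the weights to multiples of $N^{-2}$, keeping the total on each chain. This adds an error of at most $cK/N^2\le ch$.

The test enumerates the $N^{cK}$ choices of chains and rounded weights for at most $K$ paths. For each choice it uses the following variables:

- points $x_j,z_j\in\Lambda$ with $z_0=x_0$ and $\|z_j-x_j\|\le ch\log N$;
- for each path, its labels $b_{jh/\eta}$ and $b_{(j+p)h/\eta}$ at the two ends of every step $j$ of its chain.

For a step $j$ in a chain, take for each path the convex hull of its possible increments $w_j$ with the prescribed end labels, and form the weighted sum of these sets. For any other step, take the convex hull of all possible increments. The term of step $j$ is the distance from $z_{j+1}-z_j$ to this set, again the value of a linear program. Accept if, for some choice, the minimum of the sum is at most $2h$.

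To verify (T1), reduce the number of paths as above, and let $z_l$ be the rounding of $x_0+\sum_{j<l}w_j$ to $\Lambda$. To verify (T2), note that once the end labels are fixed, the pieces of a path in different steps can be chosen independently. So any choice of points in our sets gives an element of $\widehat W(\mathbf x)$.

Modulo $a$, the term of step $j$ involves only variables indexed in $[j-p,j+p]$. For $0\le u<a$, put into one bag all variables indexed modulo $a$ in $[-2p,2p]\cup[u-p,u+p]$. These bags form a path decomposition. Each contains at most $cpN/a\le cN^{2/3}$ points $x_j,z_j$. It contains at most $cK$ labels, because labels have step indices below $3a$ and any $p$ consecutive indices carry at most $K$ of them. This completes the proof. ■

## 6. Lower bounds for scalar systems

All our lower bounds follow one pattern. From a formula as in Lemma 3 we construct, in polynomial time, a problem $(P)$ and a number $\Gamma>0$ such that:

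- if the formula is satisfiable, some feasible arc has $J=0$;
- if the formula is far, every arc has $J\ge\Gamma$, whatever its endpoints.

The subroutines in (H3) will run in time polynomial in $M$ and in the length of the query. By (2.1), a $(\Gamma/3)$-value distinguishes the two cases. Consequently,
$$\Gamma\ge M^{-1/\beta}/c\quad\text{excludes time }\mathcal E_\alpha(\varepsilon)\text{ for all }\alpha<\beta\text{ under ETH}.\tag{6.1}$$
It also excludes time polynomial in $1/\varepsilon$ unless $\mathrm P=\mathrm{NP}$.

A *layout* of the formula in a graph assigns a connected set $Y_z$ of vertices to each variable $z$, and places each clause at a vertex common to the sets of its variables. Every vertex must lie in at most $c$ of the sets $Y_z$.

Fix $q\ge1$, let $m\ge2$ be the least integer with $m^q\ge3M$, and consider the *mesh* $\{0,\dots,m-1\}^q$ with its usual adjacency. Put $T:=2(2q-1)m$. A *brick* is a pair $(\nu,j)$, where $\nu$ is in the mesh, $0\le j\le T$, and $\sum_i\nu_i\equiv j\pmod2$. Bricks $(\nu,j)$ and $(\nu',j+1)$ are adjacent if $\nu$ and $\nu'$ are.

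LEMMA 4 **(layouts).** *In polynomial time one can construct a layout in the graph of bricks, and a layout in the grid $\{0,\dots,T+1\}^{q+1}$ with $|Y_z|\ge m$ for all $z$.*

*Proof.* We use the routing argument of Annexstein and Baumslag (1990). Place the variables at distinct points of the mesh, and do the same for the clauses. Their incidence graph splits into boundedly many matchings, each of which extends to a permutation of the mesh.

Every such permutation is a product of $2q-1$ permutations, each changing only one coordinate. To see this, join the last $q-1$ coordinates of each point to those of its image. This gives an $m$-regular bipartite multigraph, whose edges have a proper $m$-coloring by König's theorem. Change the first coordinate of each point to its color, permute within the slices by induction, and then correct the first coordinate.

Carry out each factor in $m$ rounds, with every point moving at unit speed to its target and then waiting. A site holds at most three points at a time: one moving in each direction and one waiting.

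Now replace every position by a site with even coordinate sum within distance one. Consecutive positions are then at distance zero or two; insert a common neighbor between them. Each incidence thus gives a path of bricks from level $0$ to level $T$. Its start depends only on the variable and its end only on the clause, and boundedly many paths visit any brick.

Let $Y_z$ be the union of the paths of $z$. For the grid layout, add the point $(\nu,j+1)$ for every brick $(\nu,j)\in Y_z$. ■

A *mark* at a vertex is a truth assignment to the variables whose sets contain the vertex, satisfying the clauses placed there. There are at most $\mu$ marks at each vertex, where $\mu$ is a constant. We may assume that there is at least one, since otherwise the formula is unsatisfiable. Two marks are *compatible* if they agree on their common variables.

Suppose that marks are chosen at some of the vertices. Call $z$ *sound* if all of $Y_z$ is marked and adjacent marks in $Y_z$ are compatible. A sound variable has a well-defined truth value, and these values satisfy every clause whose variables are all sound. Since each variable occurs in at most $d$ clauses,
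$$\text{a far formula has at least }M/c\text{ unsound variables, for any choice of marks.}\tag{6.2}$$

THEOREM 4 **(optimality for scalar systems).** *Consider the problems with $n=1$, $L=k+1$, $F\equiv[-1,1]$, $C\equiv\{0\}$, $\varphi=0$, $\Omega=\{0\}\times[-1,1]$, and $f$ independent of the velocity. Under ETH, no algorithm computes their $\varepsilon$-values in time $\mathcal E_\alpha(\varepsilon)$ in either of the following situations:*

(i) *the $k$ delays are part of the input and $\alpha<k/(k+2)$;*

(ii) *the delays are fixed algebraic numbers in $(0,1/4]$ of rational rank $r\ge2$, and $\alpha<(r-1)/(r+1)$.*

*Unless $\mathrm P=\mathrm{NP}$, neither class admits an algorithm polynomial in $1/\varepsilon$.*

*Proof.* We first place the mesh in time. We need a number $\lambda>0$ and, for each $\nu$, one or two *starting times* in $[0,1-\lambda]$, with three properties:

- distinct starting times are at least $\lambda$ apart, and each belongs to only one $\nu$;
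- two starting times of the same $\nu$ differ by a delay;
- adjacent points of the mesh have starting times that differ by a delay.

For (i), take $q=k$, $\lambda=m^{-k}$, $\Delta_i=\lambda m^{i-1}$, and the starting time $\sum_i\nu_i\Delta_i$.

For (ii), take $q=r-1$ and select rationally independent delays $\Delta'_0,\dots,\Delta'_q$, with $\Delta'_0$ the largest. Let $\tau(\nu)\in[0,\Delta'_0)$ be the remainder of $\sum_{i=1}^q\nu_i\Delta'_i$ modulo $\Delta'_0$. Use the starting times $\tau(\nu)$ and $\tau(\nu)+\Delta'_0$, which lie in $[0,1/2)$. Increasing $\nu_i$ by one gives a point with the starting time $\tau(\nu)+\Delta'_i$.

By the theorem of Schmidt (1970), if $1,a_1,\dots,a_q$ are rationally independent real algebraic numbers and $\gamma>0$, then
$$\operatorname{dist}\Big(\sum_i\nu_ia_i;\mathbb Z\Big)\ge\|\nu\|^{-q-\gamma}/c\qquad\text{for all nonzero }\nu\in\mathbb Z^q.$$
Applied to $a_i=\Delta'_i/\Delta'_0$, it allows a rational $\lambda\le1/2$ with $\lambda\ge m^{-q-\gamma}/c$. In (i) this estimate holds with $\gamma=0$.

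Put $h:=\lambda/(3T+7)$. To each brick $(\nu,j)$ and each starting time $\tau$ of $\nu$ assign the interval
$$I:=\tau+h\,[3j+1,\,3j+6].$$
These intervals lie in $[h,1]$ and are at least $h$ apart. Code the marks of each brick by distinct multiples of $h/\mu$ in $[0,h)$, and let $S_I$ be the set of codes for the brick of $I$.

A *contact* is a triple $(I,I',i)$ such that the bricks of $I$ and $I'$ are equal or adjacent, and the starting time of $I$ exceeds that of $I'$ by $\Delta_i$. Its overlap $O:=I\cap(I'+\Delta_i)$ has length at least $2h$. Let $S_{I,I'}$ be the set of pairs of codes of compatible marks. Define
$$
\begin{aligned}
f(x,y_1,\dots,y_k,t):={}&\sum_I\min\big\{\operatorname{dist}(t;\mathbb R\setminus I),\ \operatorname{dist}(x;S_I)\big\}\\
&+\sum_{(I,I',i)}\min\big\{\operatorname{dist}(t;\mathbb R\setminus O),\ \operatorname{dist}((x,y_i);S_{I,I'})\big\},
\end{aligned}
$$
where the distance to an empty set is infinite. The intervals $I$ are disjoint, and so are the overlaps with a fixed $i$. Hence $f$ is $(k+1)$-Lipschitzian and bounded by $k+1$.

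If the formula is satisfiable, let $x$ equal the code of the satisfying assignment on each $I$. Interpolate linearly, starting from $x(0)=0$, and keep $x$ constant after the last interval. This is a feasible arc with $J=0$.

Now let the formula be far, and take any arc. Put $\kappa:=h/(3\mu)$. Call an interval or a contact *faulty* if its term in $f$ reaches $\kappa$ at some time. Along the arc, each term is a $1$-Lipschitzian function of time that vanishes at the ends of its interval. So each fault contributes at least $\kappa^2$ to $J$.

On a nonfaulty interval, $x$ stays within $\kappa$ of $S_I$ at all times at distance at least $\kappa$ from the ends. Distinct codes are at least $3\kappa$ apart, so this determines one mark. If a contact and both of its intervals are nonfaulty, evaluation at the midpoint of the overlap shows that the two marks are compatible.

Mark each brick whose intervals are nonfaulty and give the same mark. Every unsound variable then passes through a brick involved in a fault, and each fault concerns boundedly many variables. By (6.2) there are at least $M/c$ faults. Therefore
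$$J\ge Mh^2/c\ge m^{-q-2-2\gamma}/c\ge M^{-(q+2+2\gamma)/q}/c.$$
Apply (6.1), with $\gamma$ sufficiently small in (ii). ■

Theorems 2 and 4 give the first three rows of the table. They also show that, unless $\mathrm P=\mathrm{NP}$, the problems with prescribed initial function and fixed algebraic delays in $(0,1/4]$ are solvable in time polynomial in $1/\varepsilon$ exactly when the delays are commensurate.

## 7. Lower bounds for multivalued initial conditions

In Section 6 the information was stored in oscillations of the arc, which have small amplitude because the velocity is bounded. A tail can jump, and this leads to larger exponents.

THEOREM 5 **(optimality for coupled tails).** *Consider the problems with $L=2$, $F\equiv\mathbb B$, $C\equiv\mathbb B$, $\varphi=0$, $\Omega=\{0\}\times\mathbb B$, and $k$ rational delays in $[1,2]$ with common denominator $Q$. Under ETH, no algorithm computes their $\varepsilon$-values in time $Q^c\mathcal E_\alpha(\varepsilon)$ if*
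$$k\ge3\ \text{ and }\ \alpha<\frac{(k-2)\,n}{n+k-1},\qquad\text{or}\qquad k=2,\ \ n\ge3,\ \text{ and }\ \alpha<\frac{2n}{3n+4}.$$
*In particular, the exponents of Theorem 3 are the least ones valid for all $n$.*

*Proof.* In both constructions $Q$ is polynomial in $M$, so (6.1) still applies.

**Three or more delays.** Take the grid layout of Lemma 4 with $q=k-2$. Put $s:=T+2$ and $P:=s^{k-1}$. Identify the grid with $\{0,\dots,P-1\}$ through expansions in base $s$. Adjacent vertices then differ by one of the numbers $p_i:=s^{k-1-i}$, $i<k$. Let
$$p_k:=0,\qquad\eta:=\frac1{4P},\qquad\Delta_i:=2-p_i\eta.$$

A *label* is a pair consisting of a *position* $g\in\{0,\dots,P-1\}$ and a mark at $g$. Identify the labels with rational points of $\mathbb B$ that are at least $3\kappa$ apart, where $1>\kappa\ge m^{-(k-1)/n}/c$.

Let $\mathcal A$ consist of the $k$-tuples of labels with the following property: if the last label has position $g$, then the $i$th has position $g+p_i$ modulo $P$, and its mark is compatible with that of the last. Define
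$$f:=\min\big\{1,\operatorname{dist}((y_1,\dots,y_k);\mathcal A)\big\}.$$
For $\theta\in[0,\eta)$ write $b_u(\theta):=x(-2+u\eta+\theta)$. At time $u\eta+\theta$, where $0\le u<4P$, the $i$th delayed argument is $b_{u+p_i}(\theta)$.

If the formula is satisfiable, give $b_u$ the position $u$ modulo $P$ and the mark of the satisfying assignment. Then $J=0$.

Let the formula be far, and fix an arc and a phase $\theta$. Call $u\in[0,4P)$ *faulty* if $f\ge\kappa$ at time $u\eta+\theta$, and let $\Phi$ be the number of faults. Replace each $b_u(\theta)$ by a nearest label. Let its *offset* $o(u)$ be its position minus $u$, modulo $P$. If $u$ is not faulty, then $o(u+p_i)=o(u)$ for all $i$, and the corresponding marks are compatible.

Each integer $e\in[0,2P)$ is a sum of at most $cm$ of the numbers $p_i$. Hence $o(u+e)\ne o(u)$ for at most $cm\Phi$ integers $u\in[0,2P)$. By averaging, there is $u_0\in[0,2P)$ such that the offset differs from $o(u_0)$ at no more than $cm\Phi$ points of $[u_0,u_0+2P)$.

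This interval contains a run $u_1,\dots,u_1+P-1$ with $u_1+o(u_0)\equiv0\pmod P$. Whenever $o(u_1+g)=o(u_0)$, the label at $u_1+g$ has position $g$, and we give the vertex $g$ its mark. At most $cm\Phi$ vertices remain unmarked.

At most $c\Phi$ of the sets $u_1+Y_z$ contain a fault. On each of the others the offset is constant, so either $z$ is sound or all of $Y_z$ is unmarked. Since $|Y_z|\ge m$ and the sets have bounded overlap, the latter happens for at most $c\Phi$ variables. By (6.2), $\Phi\ge M/c$. Integrating over $\theta$, we get
$$J\ge\kappa\eta M/c\ge m^{-1-(k-1)/n}/c.$$
Since $M$ is of order $m^{k-2}$, (6.1) proves the first assertion.

**Two delays.** Here we store a truth assignment in the *mean* of the tail. Let $M'$ be a power of four with $3M\le M'<12M$, and index the variables by distinct rows of the Sylvester–Hadamard matrix of order $M'$. Let $\mathcal H$ consist of its columns and their negatives.

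Every vector of Euclidean norm at most one has coefficients of $\ell^2$-norm at most $\beta:=(M')^{-1/2}$ in the basis of columns. Their $\ell^1$-norm is therefore at most one. Hence
$$\{-\beta,\beta\}^{M'}\subset\operatorname{co}\mathcal H.\tag{7.1}$$

Put $\delta:=1/(4M)$, $\Delta_1:=1$, and $\Delta_2:=1+\delta$. Call $[j\delta,(j+1)\delta)$ *round* $j$. For $\theta\in[0,\delta)$ and $0\le j\le4M$, write $b_j(\theta):=x(j\delta+\theta-\Delta_2)$. In round $j$ the delayed arguments are $y_1=b_{j+1}(\theta)$ and $y_2=b_j(\theta)$.

The labels are now the pairs $(j,H)$ with $0\le j\le4M$ and $H\in\mathcal H$. Identify them with rational points of $\mathbb B$ that are at least $3\kappa$ apart, where $1>\kappa\ge M^{-2/n}/c$.

Suppose that clause $l\in\{0,\dots,M-1\}$ has variables $z_1,z_2,z_3$ with signs $e_1,e_2,e_3\in\{-1,1\}$. Define sets of velocities by
$$V(4l,H)=V(4l+2,H):=\{0\},\qquad V(4l+3,H):=\mathbb B,$$
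$$V(4l+1,H):=\{(e_1H_{z_1},e_2H_{z_2},e_3H_{z_3},0,\dots,0)\}.$$
Let $\mathcal A$ consist of the triples $\big((j+1,H),(j,H),v\big)$ with $j<4M$ and $v\in V(j,H)$. Put $f:=f_0+f_1$, where
$$f_0:=\min\big\{1,\operatorname{dist}((y_1,y_2,v);\mathcal A)\big\},$$
$$
f_1:=\begin{cases}
\min\{\operatorname{dist}(t;\delta\mathbb Z),\ \|x\|\}&\text{in the rounds }4l,\\
\min\{\operatorname{dist}(t;\delta\mathbb Z),\ (\beta\delta-\max_{i\le3}x^i)^+\}&\text{in the rounds }4l+2,\\
0&\text{in the other rounds.}
\end{cases}
$$
Here $x^i$ denotes the $i$th coordinate of $x$. Both functions are $1$-Lipschitzian and bounded by one.

Suppose that the formula is satisfiable. By (7.1), there is a step function $H(\theta)$ with values in $\mathcal H$ whose mean has the coordinate $\beta$ at true variables and $-\beta$ at false ones. Take $b_j(\theta)=(j,H(\theta))$ and follow the prescribed velocities. Round $4l+1$ takes the state from $0$ to a point with $\max_{i\le3}x^i=\beta\delta$, and in round $4l+3$ we return to $0$. Thus $J=0$.

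Now let the formula be far, and take an arc with $J\le\kappa\beta\delta/8$. Let $\Theta$ be the set of phases at which $f_0\ge\kappa$ in some round. Its measure is at most $J/\kappa\le\beta\delta/8$.

For almost every $\theta\notin\Theta$, consider the labels nearest to $b_0(\theta),\dots,b_{4M}(\theta)$. They share their second component $H(\theta)$. Their first components increase by one at each round, and so must be $0,\dots,4M$. Moreover,
$$\operatorname{dist}\big(\dot x(j\delta+\theta);V(j,H(\theta))\big)\le f_0$$
at time $j\delta+\theta$.

Put $\bar H:=\int_{[0,\delta)\setminus\Theta}H(\theta)\,d\theta$, and declare $z$ true if $\bar H_z>0$. If clause $l$ is violated, then $e_i\bar H_{z_i}\le0$ for $i=1,2,3$. For $t$ in round $4l$ this gives
$$x^i(t+2\delta)-x^i(t)\le e_i\bar H_{z_i}+2|\Theta|+J\le\beta\delta/2,\qquad i=1,2,3.$$
So either $\|x(t)\|\ge\beta\delta/4$, or $\max_{i\le3}x^i(t+2\delta)\le3\beta\delta/4$. For $t$ in the middle half of the round, the values of $f_1$ at $t$ and $t+2\delta$ therefore add up to at least $\beta\delta/4$.

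At least $\gamma_0M$ clauses are violated, so $J\ge\gamma_0M\beta\delta^2/8=\gamma_0\beta\delta/32$. Consequently, every arc satisfies
$$J\ge\min\{\kappa/8,\gamma_0/32\}\,\beta\delta\ge M^{-3/2-2/n}/c.$$
The second assertion now follows from (6.1). ■
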